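# A Short Proof of Strong Convergence for the Yin–Pitea Iterative Procedure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yin and Pitea stated a strong convergence theorem for a self-adaptive method that seeks a common solution of a pseudomonotone variational inequality and the fixed point problem of a uniformly Lipschitz asymptotically pseudocontractive operator. We give a short, self-contained proof under the hypotheses used in their argument. Its main device is to add the residual of the preceding iteration to the squared distance from the limit. The hypotheses include continuity of the pseudomonotone operator, as a map on the whole space, at feasible points. An example shows that this assumption, which is tacit in their statement, cannot be omitted.

*2020 Mathematics Subject Classification.* 47H10; 47J25; 47J40.

*Keywords.* Variational inequality, pseudomonotone operator, asymptotic pseudocontraction, strong convergence.

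## 1. Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$. Given $\varphi:H\to H$, we write $Sol(C,\varphi)$ for the set of points $z\in C$ satisfying
$$\langle\varphi(z),p-z\rangle\ge0,\quad\forall p\in C.\tag{1}$$

Problem (1) goes back to Stampacchia [14], and many methods for it descend from the extragradient algorithm [7]. For pseudomonotone $\varphi$, Ceng, Teboulle and Yao [2] obtained weak convergence under sequential weak-to-strong continuity, and Vuong [16] under sequential weak continuity.

Yin and Pitea [19] work with a still weaker condition, called (ASUMP) below. They also require the limit to be a fixed point of an asymptotically pseudocontractive operator $T$; see [13, 18, 20] for earlier work on this class. Their method combines a projection and contraction step (compare [5]), an Ishikawa step [6, 13] for $T^n$, and a viscosity step as in [11]. We know of no proof of their convergence theorem [19, Theorem 3.4] other than the original one.

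The usual tools for such theorems [9, 12, 15] select a subsequence of iterations along which a residual vanishes. Here one needs more, because the $n$-th residual concerns $T^n$, and the passage to $T$ uses two consecutive indices. This point is left unjustified in [19] (see Remark 3.4). Blocks of consecutive residuals are treated in [1] and [4, Theorem 2.17]. The latter result assumes strongly quasi-nonexpansive operators whose residuals control the distance to the solution set, and neither property is available here.

The aim of this note is a direct proof. We derive one recursion for the squared distance to the limit and add a multiple of the previous residual to both sides. This controls two consecutive residuals at once. A single identity replaces the estimates [19, (17)–(23)], the same recursion gives both boundedness and convergence, and weak limits are identified without a case distinction. The only outside facts used are basic properties of projections and weak convergence, and Banach's contraction principle.

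We read two hypotheses as they are used in the original proof. The operator $T$ is *uniformly* Lipschitz, as in [19, (19)]. The map $\varphi:H\to H$ is continuous at the points of $C$, as the limit in [19, (46)] requires. Example 3.6, which is not part of the proof, shows that the theorem is false without this continuity.

## 2. Preliminaries

Weak and strong convergence are written $\rightharpoonup$ and $\to$. The metric projection $P_C$ is nonexpansive, and $P_Cx$ is the unique point of $C$ with
$$\langle x-P_Cx,\,p-P_Cx\rangle\le0,\quad\forall p\in C.\tag{2}$$

We assume that $T:C\to C$ has the following properties, for all $x,y\in C$ and $n\ge1$.

- It is *uniformly $L_2$-Lipschitz*: $\|T^nx-T^ny\|\le L_2\|x-y\|$.
- It is *$\tau_n$-asymptotically pseudocontractive*: $\tau_n\ge1$, $\tau_n\to1$ and
$$\langle(I-T^n)x-(I-T^n)y,\,x-y\rangle\ge-(\tau_n-1)\|x-y\|^2.\tag{3}$$

We assume that $\varphi:H\to H$ has the following properties.

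- It is *pseudomonotone on $H$*: $\langle\varphi(x),y-x\rangle\ge0$ implies $\langle\varphi(y),y-x\rangle\ge0$.
- It is $L_1$-Lipschitz on $C$, with $L_1>0$, and continuous at every point of $C$.
- It satisfies (ASUMP): if $z_k\in C$, $z_k\rightharpoonup z$ and $\liminf_k\|\varphi(z_k)\|=0$, then $\varphi(z)=0$.

The first lemma is Zhou's demiclosedness principle [20]. We use his test point, and arrange the argument so that it also gives convexity.

**Lemma 2.1.** *The set $Fix(T)$ of fixed points of $T$ is closed and convex. If $z_k\in C$, $z_k\rightharpoonup z$ and $z_k-Tz_k\to0$, then $Tz=z$.*

*Proof.* Closedness follows from continuity. Let $\{z_k\}\subset C$ be bounded with $z_k-Tz_k\to0$, and let $z\in C$ satisfy $\limsup_k\langle b,z_k-z\rangle\ge0$ for every $b\in H$. This holds if $z_k\rightharpoonup z$. It also holds if $z_k$ alternates between two fixed points and $z$ lies on the segment joining them. So it suffices to prove $Tz=z$.

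Fix $m\ge1$. Telescoping gives $z_k-T^mz_k\to0$. Put
$$h=\frac1{2+2L_2},\qquad r=z-T^mz,\qquad w=z-hr\in C,\qquad b=w-T^mw.$$
Then $\|b-r\|\le(1+L_2)h\|r\|=\|r\|/2$. With $R=\sup_k\|z_k-z\|$, inequality (3) for the pair $z_k,w$ yields
$$\frac h2\|r\|^2\le\langle b,z-w\rangle\le\limsup_k\langle b,z_k-w\rangle\le(\tau_m-1)(R+h\|r\|)^2.$$
Taking square roots and letting $m\to\infty$, we get $T^mz\to z$. Hence $Tz=\lim_mT^{m+1}z=z$. □

The second lemma contains Minty's characterization of solutions (see [3]). Perturbing the test point is an idea used in [8, 16, 19]. Here we perturb it over a whole ball.

**Lemma 2.2.** *The set $Sol(C,\varphi)$ is closed and convex, and*
$$Sol(C,\varphi)=\{z\in C:\ \langle\varphi(p),p-z\rangle\ge0,\ \forall p\in C\}.\tag{4}$$
*If $z_k\in C$, $z_k\rightharpoonup z$ and $\limsup_k\langle\varphi(z_k),z_k-p\rangle\le0$ for every $p\in C$, then $z\in Sol(C,\varphi)$.*

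*Proof.* Pseudomonotonicity gives the inclusion $\subset$ in (4). If $z\in C$ is not a solution, then $\langle\varphi(z),z-w\rangle>0$ for some $w\in C$. Hence $\langle\varphi(p),z-p\rangle>0$ for $p=z+h(w-z)$ with $h>0$ small. This proves (4), whose right side is closed and convex.

Suppose that the weak limit $z$ is not a solution, and take $p$ as above. Since $\varphi$ is continuous at $p$ and $\{z_k\}$ is bounded, there are $\epsilon>0$ and $k_0$ such that
$$\langle\varphi(p+e),z_k-p-e\rangle>0\quad\text{whenever }\|e\|\le\epsilon,\ k\ge k_0.$$
Pseudomonotonicity, in contrapositive form, gives $\langle\varphi(z_k),z_k-p-e\rangle>0$. Optimizing over $e$, we obtain $\epsilon\|\varphi(z_k)\|\le\langle\varphi(z_k),z_k-p\rangle$. Thus $\varphi(z_k)\to0$, and (ASUMP) gives $\varphi(z)=0$. So $z$ is a solution, a contradiction. □

## 3. Main results

Let $T$ and $\varphi$ be as in Section 2, with $\Gamma:=Fix(T)\cap Sol(C,\varphi)\ne\emptyset$. Let $f:C\to H$ be a $\theta$-contraction (denoted by $\phi$ in [19]). Let $A$ be a bounded linear operator with $\langle Ax,x\rangle\ge\hat\mu\|x\|^2$ on $H$. The sequences $\{\lambda_n\},\{\gamma_n\},\{\eta_n\}\subset(0,1)$ and the constants are subject to the following conditions:

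(C1): $0<a_1<\gamma_n\le\eta_n<\dfrac1{2+\sqrt{4+L_2^2}}$ for $n\ge1$;

(C2): $\sigma>0$, $\ \nu,\kappa,\varpi\in(0,1)$, $\ \varsigma\in(0,2)$ and $\mu:=\hat\mu-\sigma\theta>0$;

(C3): $\lambda_n\to0$ and $\sum_n\lambda_n=\infty$;

(C4): $(\tau_n-1)/\lambda_n\to0$.

These follow from (C1)–(C4) of [19]. The further requirements made there, namely $\gamma_n<a_2<\eta_n$, $\hat\mu\le1$, $\tau_n\le2$ and $\sum_n(\tau_n-1)<\infty$, will not be needed.

**Algorithm 3.1** ([19]). *Start from $x_0\in C$ and repeat the following for $n=0,1,\dots$*

*Step 1. Let $t_n$ be the first of the numbers $\nu,\nu\kappa,\nu\kappa^2,\dots$ for which*
$$u_n=P_C[x_n-t_n\varphi(x_n)]\quad\text{satisfies}\quad t_n\|\varphi(u_n)-\varphi(x_n)\|\le\varpi\|u_n-x_n\|.\tag{5}$$
*Put $\hat u_n=u_n-x_n-t_n\varphi(u_n)$. Take $y_n=x_n$ if $u_n=x_n$, and otherwise*
$$y_n=P_C\Big[x_n+\varsigma(1-\varpi)\|u_n-x_n\|^2\frac{\hat u_n}{\|\hat u_n\|^2}\Big].\tag{6}$$

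*Step 2. Put*
$$\hat v_n=(1-\eta_n)y_n+\eta_nT^ny_n,\qquad v_n=(1-\gamma_n)y_n+\gamma_nT^n\hat v_n.\tag{7}$$

*Step 3. Put*
$$x_{n+1}=P_C[\lambda_n\sigma f(x_n)+(I-\lambda_nA)v_n].\tag{8}$$

**Remark 3.2.** (i) Every trial step not exceeding $\varpi/L_1$ passes the test (5). Hence $t_n$ exists and $t_*:=\min\{\nu,\kappa\varpi/L_1\}\le t_n\le\nu$. The proof below shows that $\hat u_n\neq0$ in (6).

(ii) By Lemmas 2.1 and 2.2, $\Gamma$ is closed and convex. The operator $G=A-\sigma f$ is Lipschitz and $\mu$-strongly monotone, so $P_\Gamma(I-tG)$ is a contraction of $\Gamma$ for small $t>0$. By (2), for every $t>0$ the fixed points of this map are exactly the points $q\in\Gamma$ with
$$\langle Gq,z-q\rangle\ge0,\quad\forall z\in\Gamma.\tag{9}$$
In particular, $P_\Gamma(I-G)$ has exactly one fixed point.

**Theorem 3.3.** *Under the assumptions of Section 2 and of this section, the iterates $x_n$ of Algorithm 3.1 converge in norm to the point $q=P_\Gamma(I-A+\sigma f)q$.*

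*Proof.* We estimate the three steps in turn, for $n\ge1$. In the first two we omit the subscript $n$.

*The projection step.* By (2) and (5),
$$t\langle\varphi(x),u-p\rangle\le\langle x-u,u-p\rangle,\quad\forall p\in C.\tag{10}$$
By (4), both $\langle\varphi(x),x-q\rangle$ and $\langle\varphi(u),u-q\rangle$ are nonnegative. So (10) gives $\langle x-u,u-q\rangle\ge t\langle\varphi(x),u-x\rangle$, and
$$\begin{aligned}
-\langle\hat u,x-q\rangle&=\|x-u\|^2+\langle x-u,u-q\rangle+t\langle\varphi(u),x-u\rangle+t\langle\varphi(u),u-q\rangle\\
&\ge\|x-u\|^2-t\langle\varphi(x)-\varphi(u),x-u\rangle\ \ge\ (1-\varpi)\|x-u\|^2.
\end{aligned}$$
If $u\ne x$, it follows that $\hat u\ne0$, and (6) reads $y=P_C[x+\varsigma\rho\,\hat u/\|\hat u\|]$ with $\rho=(1-\varpi)\|x-u\|^2/\|\hat u\|$. If $u=x$, put $\rho=0$. Since $P_C$ is nonexpansive,
$$\|y-q\|^2\le\|x-q\|^2-\varsigma(2-\varsigma)\rho^2,\qquad\|y-x\|\le2\rho.\tag{11}$$

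*The Ishikawa step.* Put $r=y-T^ny$ and $d=y-T^n\hat v$. Then
$$\hat v=y-\eta r,\qquad v=y-\gamma d,\qquad \hat v-T^n\hat v=d-\eta r,\qquad\|d-r\|\le L_2\eta\|r\|.$$
The upper bound in (C1) says that $4\eta+L_2^2\eta^2<1$. Hence $\|\hat v-q\|\le2\|y-q\|$, $\|d\|\le2\|r\|$, and
$$2\langle d-\eta r,r\rangle=\|d\|^2+(1-2\eta)\|r\|^2-\|d-r\|^2\ge\|d\|^2+2\eta\|r\|^2.$$
Applying (3) to the pairs $\hat v,q$ and $y,q$, we find
$$\begin{aligned}
\langle d,y-q\rangle&=\langle d-\eta r,\hat v-q\rangle+\eta\langle r,y-q\rangle+\eta\langle d-\eta r,r\rangle\\
&\ge-5(\tau_n-1)\|y-q\|^2+\tfrac\eta2\|d\|^2+\eta^2\|r\|^2.
\end{aligned}$$
Expanding $\|y-q-\gamma d\|^2$ and using $a_1<\gamma\le\eta<1$ now gives
$$\|v-q\|^2\le[1+10(\tau_n-1)]\|y-q\|^2-2a_1^3\|r\|^2,\qquad\|v-y\|\le2\|r\|.\tag{12}$$

Set $s_n=\|x_n-q\|^2$, and define the residual $\delta_n=\rho_n^2+\|r_n\|^2$. With $4c=\min\{\varsigma(2-\varsigma),2a_1^3\}$, inequalities (11) and (12) combine to give
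$$\|v_n-q\|^2\le[1+10(\tau_n-1)]s_n-4c\delta_n.\tag{13}$$

*The viscosity step.* Formula (8) reads $x_{n+1}=P_C[v_n-\lambda_nh_n]$, where
$$h_n=A(v_n-q)-\sigma\big(f(x_n)-f(q)\big)+Gq.$$
By (13), $\|h_n\|^2\le K(1+s_n)$ for a constant $K$. Moreover,
$$2\langle h_n,v_n-q\rangle\ge(2\hat\mu-\sigma\theta)\|v_n-q\|^2-\sigma\theta s_n+2\langle Gq,v_n-q\rangle.$$
Writing $b_n=2\langle Gq,q-v_n\rangle+K\lambda_n$, we therefore have
$$s_{n+1}\le\|v_n-q-\lambda_nh_n\|^2\le[1-(2\hat\mu-\sigma\theta)\lambda_n]\|v_n-q\|^2+(\sigma\theta\lambda_n+K\lambda_n^2)s_n+\lambda_nb_n.$$
For large $n$ the square bracket is at least $1/2$, and we may insert (13). By (C3) and (C4), the total coefficient of $s_n$ becomes $1-2\mu\lambda_n+o(\lambda_n)$. Thus, for all large $n$,
$$s_{n+1}\le(1-\mu\lambda_n)s_n-2c\delta_n+\lambda_nb_n.\tag{14}$$

By (13), $b_n=O(1+\sqrt{s_n})$, so $b_n\le\frac\mu2(s_n+M)$ for a constant $M$. Then (14) gives $s_{n+1}\le\max\{s_n,M\}$ for large $n$. Hence $\{x_n\}$ is bounded, and so are $\{v_n\}$, $\{h_n\}$, $\{b_n\}$ and $\{\varphi(x_n)\}$. Since $\|u_n-x_n\|\le\nu\|\varphi(x_n)\|$, the sequences $\{u_n\}$ and $\{\hat u_n\}$ are bounded too.

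*Convergence.* Define
$$E_n=s_n+c\,\delta_{n-1}.$$
Add $c\delta_n$ to both sides of (14). Since eventually $\mu\lambda_n\le1/2$, we get, for large $n$,
$$E_{n+1}\le(1-\mu\lambda_n)E_n+\lambda_n\beta_n,\qquad\beta_n:=b_n-\frac{c(\delta_{n-1}+\delta_n)}{2\lambda_n}.\tag{15}$$

Fix $\epsilon>0$. We claim that $\beta_n\le\mu\epsilon$ for all large $n$. Otherwise there is an infinite set $J$ of indices along which $\beta_n>\mu\epsilon$ and $x_n\rightharpoonup z\in C$. Until the claim is proved, limits are taken along $J$.

Since $\beta_n>0$, we have $\delta_{n-1}+\delta_n\le2\lambda_nb_n/c\to0$. By (11), (12) and $\|x_n-v_{n-1}\|\le\lambda_{n-1}\|h_{n-1}\|$, the successive differences in the list
$$y_{n-1},\quad v_{n-1},\quad x_n,\quad y_n,\quad v_n$$
tend to zero. In particular, $y_n\rightharpoonup z$, $v_n\rightharpoonup z$ and
$$\begin{aligned}
\|y_n-Ty_n\|&\le\|r_n\|+L_2\|T^{n-1}y_n-y_n\|\\
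&\le\|r_n\|+L_2\|r_{n-1}\|+L_2(1+L_2)\|y_n-y_{n-1}\|\to0.
\end{aligned}\tag{16}$$
Lemma 2.1 gives $z\in Fix(T)$. Next, $(1-\varpi)\|x_n-u_n\|^2=\rho_n\|\hat u_n\|\to0$. So (10) yields, for each $p\in C$,
$$\langle\varphi(x_n),x_n-p\rangle\le\|x_n-u_n\|\big(\|\varphi(x_n)\|+\|u_n-p\|/t_*\big)\to0.$$
Lemma 2.2 gives $z\in Sol(C,\varphi)$. Therefore $z\in\Gamma$, and by (9),
$$\mu\epsilon<\beta_n\le b_n\to2\langle Gq,q-z\rangle\le0.$$
This contradiction proves the claim.

Now (15) gives $E_{n+1}-\epsilon\le(1-\mu\lambda_n)(E_n-\epsilon)$ for all large $n$. Iterating and using $\sum_n\lambda_n=\infty$, we obtain $\limsup_nE_n\le\epsilon$. Since $\epsilon$ is arbitrary and $s_n\le E_n$, it follows that $x_n\to q$. □

**Remark 3.4.** (i) Estimate (11) is [19, (16)], and (16) is the standard passage from powers of $T$ to $T$. Dividing the residual by $\lambda_n$ follows [19] (see also [15, Lemma 2.2]), and the last paragraph of the proof is the usual argument for Xu's lemma [17]. Energies with a delayed term are familiar from other methods, such as [10]. Here the delayed term serves to put both $\delta_{n-1}$ and $\delta_n$ into (15).

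(ii) The estimate [19, (41)] needs the residual at the indices $n_k+1$, whereas [19, (38)] controls it only at $n_k$. The latter says nothing when, for instance, $T=-I$ and every $n_k$ is even. Inequality (15) supplies the missing control.

Taking $T=I$ gives the result for problem (1) alone; compare [19, Corollary 3.6].

**Corollary 3.5.** *Let $\varphi$, $f$ and $A$ be as above, let $Sol(C,\varphi)\neq\emptyset$, and assume (C2) and (C3). If Step 2 of Algorithm 3.1 is replaced by $v_n=y_n$, then $x_n$ converges in norm to the point $q=P_{Sol(C,\varphi)}(I-A+\sigma f)q$.*

Finally, we justify our reading of the continuity hypothesis.

**Example 3.6.** *Theorem 3.3 fails if continuity of $\varphi:H\to H$ at the points of $C$ is dropped, even though the restriction of $\varphi$ to $C$ remains Lipschitz.*

*The data.* Let $X$ be the space of real functions in $L^2(\mathbb R)$ with Fourier transform supported in $[-1,1]$, and let $B$ be differentiation on $X$. Then $B$ is skew-adjoint and injective, $\|B\|\le1$, and $S_s=e^{-sB}$ is translation to the right by $s$. Let $a\in X$ be the positive multiple of $t^{-2}\sin^2(t/2)$ with norm one. Fix $\ell\in(0,1)$ with $a\ge32\ell$ on $[0,3]$. Write $\|x\|_s$ for the norm in $L^2(s,\infty)$, and put
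$$g(x)=\frac18\int_0^\infty e^{-s}\max\{\ell-\|x\|_s,0\}\,ds.$$
The function $g$ is $\frac18$-Lipschitz and $0<g\le\frac18$. If $s\ge0$ and $\|x\|_s\ge\ell$, then $g(x)\le\frac\ell8e^{-s}$.

Let $H=X\times\mathbb R$, identify $X$ with $X\times\{0\}$, and let $C=\{x\in X:\|x\|\le2\}$. Define
$$\varphi(x,\xi)=\begin{cases}(0,1),&\xi>0,\\(g(x)Bx,1),&\xi=0,\\(Bx,0),&\xi<0.\end{cases}$$
To check pseudomonotonicity, suppose that $\langle\varphi(x,\xi),(x'-x,\xi'-\xi)\rangle\ge0$. If $\xi$ or $\xi'$ is positive, then $\xi'>0$ and $\xi'\ge\xi$. Otherwise $\langle Bx',x'-x\rangle=\langle Bx,x'-x\rangle\ge0$. In both cases $\langle\varphi(x',\xi'),(x'-x,\xi'-\xi)\rangle\ge0$.

On $C$ the map $\varphi$ is $1$-Lipschitz, and (ASUMP) holds because $\|\varphi\|\ge1$ there. Since $\langle\varphi(x),p-x\rangle=g(x)\langle Bx,p\rangle$ for $x,p\in C$, we have $Sol(C,\varphi)=\{0\}$.

*The iteration.* Take $T=A=I$, $f\equiv a$, $x_0=a$, $\sigma=\varsigma=1$ and $\nu=\varpi=\frac12$. Then $t_n=\frac12$ and $x_{n+1}=\lambda_na+(1-\lambda_n)y_n$. Estimate (11) does not use continuity, so $\|x_n\|\le1$. From (5) and (6),
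$$u_n=x_n-\tfrac12g(x_n)Bx_n,\qquad y_n=x_n-c_n\big(g(x_n)Bx_n+g(u_n)Bu_n\big),$$
where $c_n=\|u_n-x_n\|^2/(4\|\hat u_n\|^2)\le g(x_n)^2/4$. The number $\alpha_n=c_n(g(x_n)+g(u_n))$ is at most $g(x_n)$. It is a continuous function of $x_n$, positive when $x_n\ne0$. Comparing both $y_n$ and $S_{\alpha_n}x_n$ with $x_n-\alpha_nBx_n$ gives
$$\|y_n-S_{\alpha_n}x_n\|\le\alpha_ng(x_n).\tag{17}$$

Let $w$ be the piecewise linear function with nodes $0$ and $2^k,2^k+1$ $(k\ge1)$ that has $w(0)=1$ and doubles from each node to the next. Define recursively
$$\zeta_n=\sum_{j<n}\alpha_j,\qquad\lambda_n=1-\frac{w(\zeta_n)}{w(\zeta_{n+1})}.$$
Since $\log w$ is $1$-Lipschitz, $\lambda_n\le\alpha_n$.

*Failure of convergence.* Put $\tilde x_0=a$ and $\tilde x_{n+1}=\lambda_na+(1-\lambda_n)S_{\alpha_n}\tilde x_n$. Then
$$w(\zeta_n)\tilde x_n=S_{\zeta_n}a+\sum_{j=1}^n\big(w(\zeta_j)-w(\zeta_{j-1})\big)S_{\zeta_n-\zeta_j}a,$$
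a sum of nonnegative functions. If $2^{k+1}\le\zeta_n<2^{k+2}$ with $k\ge1$, the terms with $\zeta_j\in[2^k,2^k+2]$ have total weight at least $w(2^k)\ge w(\zeta_n)/16$. So $\tilde x_n\ge2\ell$ on $[\zeta_n-2^k,\zeta_n-2^k+1]$. If $\zeta_n<4$, the first term gives the same bound on $[\zeta_n,\zeta_n+1]$. In both cases $\|\tilde x_n\|_{\zeta_n/2}\ge2\ell$.

Consequently, $\|x_j-\tilde x_j\|\le\ell$ implies $g(x_j)\le\frac\ell8e^{-\zeta_j/2}$. Induction and (17) now give
$$\|x_n-\tilde x_n\|\le\frac\ell8\sum_{j<n}\alpha_je^{-\zeta_j/2}\le\frac\ell4\int_0^\infty e^{-s/2}\,ds<\ell.$$
Thus $\|x_n\|\ge\ell$ and $\lambda_n\in(0,1)$ for every $n$.

It remains to check (C3). We have $\|x_{n+1}-x_n\|\le4\alpha_n$. If $\sum_n\alpha_n$ were finite, $x_n$ would therefore converge to a nonzero point, and $\alpha_n$ would have a positive limit, which is absurd. Hence $\zeta_n\to\infty$. It follows that $\lambda_n\le g(x_n)\to0$ and $\prod_{j<n}(1-\lambda_j)=1/w(\zeta_n)\to0$. So (C3) holds, while the iterates stay at distance at least $\ell$ from $\Gamma=\{0\}$.
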